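# The cost of heavy tails and of depth in a Markov linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutierrez and Müller compare the means and variances of two machines using the total quality of $n$ parts, each of which crosses $c$ workstations along a Markov path. Their root-$n$ results require two, respectively four, moments from every machine. We determine the minimax error up to constants, jointly in $n$ and $c$, when the machines of the other workstations have only a bounded $q$-th moment and the transition probabilities are bounded below.

Put $k=1$ for means and $k=2$ for variances, and let $0<q\le 2k$. If the two compared machines are bounded and $c$ is fixed, the error is of order $n^{-1/2}(\log n/\log\log n)^{k-q/2}$. A uniform root-$n$ rate therefore needs all $2k$ moments. For $q<2k$, the logarithmic factor disappears at polylogarithmic depth $c$ if $q\le1$ or $q>2$, but only at polynomial depth if $1<q\le2$. We also find the joint rate when the compared machines have $p>k$ moments. The lower bounds allow adaptive routing, and the matching estimator does not use the transition matrices.

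## 1 Introduction

In the Markov linear model of [1], a Markov chain selects one node in each of $c$ columns. Every node makes an independent random contribution, and one observes the path and the sum of the contributions along it. The aim is to estimate, from $n$ observations, the difference of the means ($k=1$) or of the variances ($k=2$) of two nodes in the same column.

The central limit theorems of [1] ask for $2k$ moments at all nodes, although the quantity of interest involves only two of them. We ask what is needed from the rest of the network, and how the answer depends on its depth $c$.

Suppose that all transition probabilities are at least a fixed $\eta>0$, and that the contributions in the other columns have $q$-th absolute moment at most one, where $0<q\le2k$. For $c\ge2$ and $n\ge3$ put
$$
\alpha=\min(q,2),\qquad d=\max\Big\{1,\frac{\log n}{\log(c+\log n)}\Big\},\qquad T=d+c^{1/\alpha}d^{(1-1/\alpha)_+}. \tag{1}
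$$
If the two compared contributions lie in $[-1,1]$, we prove that the minimax absolute error is of order
$$
\min\Big\{1,\ \frac{c^{k/\alpha}+c^{1/2}\,T^{\,k-q/2}}{\sqrt n}\Big\}. \tag{2}
$$
If they only have $p$-th absolute moments at most one, with $k<p<\infty$, it is of order
$$
\min\Big\{1,\ \frac{c^{k/\alpha}}{\sqrt n}+\Big(\frac cn\Big)^{\frac{p-k}{2p-q}}+n^{-\frac{p-k}{p}}\Big\}. \tag{3}
$$
The constants depend neither on $n$ nor on $c$.

The term $c^{k/\alpha}/\sqrt n$ reflects the typical spread $c^{1/\alpha}$ of the response. The other term in (2) comes from rare large contributions. Its importance is not monotone in $q$: it persists to the greatest depth when $1<q\le2$ and $q<2k$, see Corollary 10.

### 1.1 Motivation

Think of the columns as workstations, of the nodes as machines, and of the response as a total processing time. Two machines may be very regular while others along the line suffer occasional long outages. The response may then have infinite variance or infinite mean, and its sample moments are unsuitable. By (2), two bounded machines in a fixed network can still be compared at almost the parametric rate. A logarithmic loss is unavoidable, even for an engineer who controls the routing and knows the laws of all other machines.

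### 1.2 Related work

The model was introduced in [2] for uniform routing and in [1] for Markov routing. Both papers keep the network fixed and give no lower bounds.

Our problem is related to deconvolution. Hall and Lahiri [3] note that, for a known error law, the $k$-th moment is root-$n$ estimable if signal and error have $2k$ moments. Linear functionals under a known error density are studied in [4, 5], and density estimation with a sample of errors in [6].

The closest result we know without noise moments is due to Diakonikolas, Karmalkar, Park and Tzamos [7, Theorem 1.5]. They estimate the difference of the means of two variables of bounded variance under a common unknown noise that has an atom. For accuracy $\varepsilon$ they use a sample of size exponential in $1/\varepsilon$. For $k=1$, $p=2$ and $c=2$, formula (3) gives the exact order $\varepsilon^{-(4-q)}$, although neither noise class contains the other. We have not found the rates (2) and (3) in the literature.

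Several of our tools are borrowed. Taylor extrapolation of Fourier transforms in deconvolution is used by Meister [8]. Gassiat, Le Corff and Lehéricy [9] combine it, at degree of order $\log n/\log\log n$, with a contrast from which the unknown noise factors out. Lemma 6 is an inhomogeneous version of Nagaev's perturbation argument [10]. The change at $q=1$ in (1) parallels the one in Markov–Bernstein inequalities for the weights $e^{-|t|^q}$, see [11]. Building lower bounds from polynomial approximation is a standard idea, see [12]. The last term in (3) is classical for means, see [13].

### 1.3 Outline

Section 2 fixes the assumptions. Section 3 contains the lower bounds, with the main construction in Theorem 5. Section 4 defines and analyses the estimator. The rates (2) and (3) are deduced in Theorems 9 and 11 of Section 5, and Section 6 gives examples. Two lemmas on polynomials are proved in the appendices.

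## 2 The model

Column $\ell\in\{1,\dots,c\}$ has nodes $1,\dots,r_\ell$. The path $P=(P_1,\dots,P_c)$ is a time-inhomogeneous Markov chain with law $Q$. Node $v$ of column $\ell$ contributes $S(v,\ell)$, and the response is
$$
b=\sum_{\ell=1}^c S(P_\ell,\ell).
$$
We observe $n$ independent copies of $(P,b)$. Fix a column $j$ with $r_j\ge2$ and write $X=S(1,j)$ and $X'=S(2,j)$. The targets are
$$
\theta_1=\mathbb E X-\mathbb E X',\qquad \theta_2=\mathbb V X-\mathbb V X'.
$$

**Assumption 1.** Let $k\in\{1,2\}$, $k<p\le\infty$, $0<q\le2k$ and $0<\eta\le1/2$. We assume that:

1. the entries of $S$ are independent, and independent of $P$;
2. all initial and transition probabilities of $P$ are at least $\eta$;
3. $\|X\|_p\le1$ and $\|X'\|_p\le1$;
4. $\mathbb E|S(v,\ell)|^q\le1$ for all $v$ and all $\ell\ne j$.

The second condition is a quantitative form of the equivalence between $Q$ and uniform routing required in [1]. It implies $r_\ell\le1/\eta$. The third implies $|\theta_k|\le2$.

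For a given network and a given $Q$, the minimax risk is
$$
\mathcal R_k=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta_k|,
$$
where the supremum runs over the laws of $S$ allowed by Assumption 1.

Throughout, $c\ge2$ and $n\ge3$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, the large constants $C$ and the small constants $\kappa$ depend only on $k,p,q,\eta$. We write $\mathcal L(V)$ for the law of $V$, and $\varphi_V$ or $\varphi_\nu$ for the characteristic function of a variable or a law.

## 3 Lower bounds

In all constructions, every entry of column $j$ other than $X$ is zero. All nodes of a column $\ell\ne j$ have the same law $\mathcal L(Z_\ell)$. We put $Z=\sum_{\ell\ne j}Z_\ell$, with independent summands. Call a variable *admissible* if it is distributed as a sum of $c-1$ independent variables whose $q$-th absolute moments are $\lesssim1$. The sum of two independent admissible variables is admissible.

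**Lemma 2.** *Let $Z$ be admissible. Let $\mu_0,\mu_1$ be laws with $L^p$ norms $\lesssim1$ whose means (if $k=1$) or variances (if $k=2$) differ by $\varepsilon$. If*
$$
\mathrm{KL}\big(\mu_1*\mathcal L(Z)\,\big\|\,\mu_0*\mathcal L(Z)\big)\le1/n,
$$
*then $\mathcal R_k\gtrsim\varepsilon$. This remains true if the laws of all entries except $X$ are known and each path may be chosen in view of the earlier observations.*

**Proof.** Multiplying all entries by a small constant enforces the moment conditions, preserves the divergence and changes $\varepsilon$ by a constant factor.

Under the hypothesis $X\sim\mu_i$, the response has law $\mu_i*\mathcal L(Z)$ on paths through $(1,j)$ and law $\mathcal L(Z)$ on all other paths. By the chain rule, the divergence between the two laws of the data is at most one, under any routing rule. Pinsker's inequality bounds their total variation distance by $2^{-1/2}$. The two risks of any estimator therefore add up to at least $(1-2^{-1/2})$ times the distance between the two targets. ∎

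We use the following family of noises. For $s>0$ let $W_s$ be, given $G_s$, centred Gaussian with variance $2G_s$. Here $G_s$ has the Gamma law with shape $s$ and scale one if $q\le2$, and $G_s=s$ if $q>2$. Thus $\varphi_{W_s}(t)$ equals $(1+t^2)^{-s}$ or $e^{-st^2}$, respectively. Then
$$
LW_s\ \text{ is admissible if }\ s\le3c\ \text{ and }\ L^\alpha s\lesssim c. \tag{4}
$$
Indeed, $W_s$ is a sum of $c-1$ independent copies of $W_x$, where $x=s/(c-1)\le6$. For $q\le2$ we have $\mathbb E G_x^{q/2}=x\,\Gamma(x+q/2)/\Gamma(x+1)\lesssim x$. For $q>2$, the variable $LW_x$ is Gaussian with bounded variance.

**Lemma 3.** *For every $p\in(k,\infty]$ we have $\mathcal R_k\gtrsim\min\{1,c^{k/\alpha}/\sqrt n\}$.*

**Proof.** Take $L=c^{1/\alpha}$ and $Z=LW_3$. The conditional variance $\sigma^2=2L^2G_3$ satisfies $\mathbb E\sigma^{-2k}\lesssim L^{-2k}$.

Let $\mu_0=\delta_0$. Let $\mu_1=\delta_x$ if $k=1$, and $\mu_1=(\delta_x+\delta_{-x})/2$ if $k=2$, so that $\varepsilon=x^k$. Given $\sigma$, the divergence is $x^2/(2\sigma^2)$ in the first case. In the second it is at most
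$$
\log(1+\chi^2)=\log\cosh(x^2/\sigma^2)\le x^4/(2\sigma^4).
$$
By convexity, the unconditional divergence is $\lesssim(x/L)^{2k}$. Apply Lemma 2 with $x^k=\kappa\min\{1,L^k/\sqrt n\}$. ∎

**Lemma 4.** *For $p<\infty$ we have $\mathcal R_k\gtrsim\min\{1,(c/n)^{(p-k)/(2p-q)}\}$ and $\mathcal R_k\gtrsim n^{-(p-k)/p}$.*

**Proof.** Let $\Pi(\lambda)$ denote a Poisson variable with mean $\lambda$. Each of its moments of positive order is $O(\lambda)$ for $\lambda\le1$. Moreover, $\mathrm{KL}(\Pi(\lambda+\delta)\,\|\,\Pi(\lambda))\le\delta^2/\lambda$.

If $c\ge n$, the first claim follows from Lemma 3. Otherwise put $\tau=(n/c)^{1/(2p-q)}\ge1$ and $Z_\ell=\tau\,\Pi(\tau^{-q})$. Compare $X=0$ with $X=\tau\,\Pi(\tau^{-p}/2)$. The divergence is at most $\tau^{q-2p}/(2c)\le1/n$, and $\varepsilon=\tau^{k-p}/2$.

For the second claim take $Z=0$, and compare $X=n^{1/p}\,\Pi(1/n)$ with $X=n^{1/p}\,\Pi(2/n)$. ∎

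The first construction in this proof hides rare jumps of $X$ among those of the other columns. A bounded $X$ has no large jumps. However, there is a perturbation of its law which, after smoothing by the other columns, looks like a perturbation at a much larger scale. It can then be hidden in the same way.

**Theorem 5.** *For $p=\infty$ and $T$ as in (1), we have $\mathcal R_k\gtrsim\min\{1,\sqrt{c/n}\;T^{\,k-q/2}\}$.*

**Proof.** If $T\lesssim c^{1/\alpha}$, then $c^{1/2}T^{k-q/2}\lesssim c^{k/\alpha}$ because $q\ge\alpha$, and Lemma 3 applies. This covers the case $d<400$, and the case where $q\le1$ and $c\ge d^q$. We exclude both from now on. In particular, $c>d$ implies $q>1$.

Choose an odd integer $m\in[d/200,d/100]$ and put
$$
a=\min\{1,(d/c)^{1/\alpha}\},\qquad\tau=m/a .
$$
Checking the cases $c\le d$ and $c>d$ separately gives
$$
\tau\asymp T,\qquad c\,\tau^{-q}\lesssim1,\qquad 100\,\tau\le\max(c,d)\le c+\log n=n^{1/d}. \tag{5}
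$$
Define $w(t)=1$ for $|t|\le a$ and $w(t)=(3|t|/a)^{4m}$ for $|t|>a$.

*The two hypotheses.* Lemma 16 in Appendix A provides a real signed measure $\rho$ on $[-1,1]$ whose moments of orders $0,\dots,k-1$ vanish and whose $k$-th moment is one. Its total variation satisfies $\|\rho\|\le16(3\tau)^{4m}\le16n^{1/25}$, and its Fourier transform $F$ satisfies
$$
|F^{(l)}(t)|\lesssim\tau^{l-k}(1+\tau|t|)^{-2}\,w(t),\qquad 0\le l\le3. \tag{6}
$$
Set
$$
\varepsilon=\kappa\sqrt{c/n}\;\tau^{k-q/2},\qquad\mu_0=|\rho|/\|\rho\|,\qquad\mu_1=\mu_0+\varepsilon\rho .
$$
By (5), $\varepsilon\le\kappa n^{-1/2+3/d}$, so $\varepsilon\|\rho\|\le1$ for small $\kappa$. Hence $\mu_0$ and $\mu_1$ are probability measures on $[-1,1]$, and their targets differ by $\varepsilon$.

*The smoothing noise.* We construct an admissible $W$ with
$$
|\varphi_W^{(l)}(t)|\lesssim\tau^l/w(t),\qquad 0\le l\le3. \tag{7}
$$
If $c\le d$, then $a=1$. Take a fixed variable whose characteristic function is smooth and supported in $[-1,1]$. The normalized self-convolution of an even smooth bump is such a function. This variable has all moments, and we place it in a single column.

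If $c>d$, take $W=(3/a)W_{4m}$, which is admissible by (4). For $q\le2$ we have $|\varphi_W^{(l)}|\lesssim(m/a)^l\varphi_W$, since the first three derivatives of $\log(1+x^2)$ are bounded. For $q>2$ we have $|\varphi_W^{(l)}(t)|\lesssim(\sqrt m/a)^l e^{-18mt^2/a^2}$. Both bounds are at most a constant times $\tau^l(1+9t^2/a^2)^{-2m}$, which proves (7).

By (6), (7) and Leibniz's rule, $\Psi=F\varphi_W$ satisfies $|\Psi^{(l)}(t)|\lesssim\tau^{l-k}(1+\tau|t|)^{-2}$ for $l\le3$. In particular, $\rho*\mathcal L(W)$ has a density $f$. Let $g$ be the probability density proportional to $(1+(x/\tau)^6)^{-1}$. Plancherel's theorem gives
$$
\int\frac{f^2}{g}\lesssim\tau\int\big(|\Psi|^2+\tau^{-6}|\Psi'''|^2\big)\lesssim\tau^{-2k}. \tag{8}
$$

*The jumps.* In each column $\ell\neq j$, add an independent compound Poisson variable with rate $\tau^{-q}\le1$ and jump density $g$. A sum of $M$ jumps has $q$-th absolute moment $\lesssim M^{q+1}\tau^q$, since $q\le4$. Each added variable therefore has $q$-th absolute moment $\lesssim1$.

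Their sum $J$ is admissible. It is compound Poisson with rate $\Lambda=(c-1)\tau^{-q}\lesssim1$, so $\mathbb E|J|^3\lesssim\tau^3$. We take $Z=W+J$.

*The divergence.* We use the inequality
$$
g(x)\lesssim(1+|y|/\tau)^6\,g(x+y),\qquad x,y\in\mathbb R. \tag{9}
$$
By Minkowski's inequality, (8) and (9),
$$
\int\frac{(f*\mathcal L(J))^2}{g}\lesssim\big(\mathbb E(1+|J|/\tau)^3\big)^2\,\tau^{-2k}\lesssim\tau^{-2k}.
$$
Next, $\mathbb EW^2\lesssim\tau^2$ by (7), so $|X+W|\le C\tau$ with probability at least $1/2$. The variable $J$ has exactly one jump with probability $\Lambda e^{-\Lambda}\gtrsim\Lambda$. With (9), this shows that the density of $\mu_0*\mathcal L(Z)$ is $\gtrsim\Lambda g$.

The difference of the two response laws has density $\varepsilon\,f*\mathcal L(J)$. Hence
$$
\mathrm{KL}\le\chi^2\lesssim\frac{\varepsilon^2\tau^{-2k}}{\Lambda}\lesssim\frac{\kappa^2}{n}.
$$
For small $\kappa$, Lemma 2 and $\tau\asymp T$ conclude the proof. ∎

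## 4 Estimation under unknown Markov transitions

### 4.1 Two samples with a common noise

Let $A$ be the event $\{P_{j-1}=P_{j+1}=1\}$, where a condition on a nonexistent column is dropped. Given $A$, the node $P_j$ and the two parts of the path before and after column $j$ are independent.

In this section, $Z$ has the law of $\sum_{\ell\ne j}S(P_\ell,\ell)$ given $A$. Conditionally on $A\cap\{P_j=1\}$ and on $A\cap\{P_j=2\}$, the response is distributed as
$$
Y=X+Z\qquad\text{and}\qquad Y'=X'+Z,
$$
respectively, with independent summands. Both events have probability at least $\eta^3$.

Put $N=\lfloor\eta^3n/4\rfloor$. If $N=0$, or if one of the two events occurs fewer than $2N$ times, our estimator returns zero. By Chebyshev's inequality this adds $O(1/n)$ to the risk. Otherwise we condition on which observations belong to which event. We then have independent samples $Y_1,\dots,Y_{2N}$ and $Y_1',\dots,Y_{2N}'$, with $N\asymp n$.

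Given $A$, the sequence $(P_\ell)_{\ell\ne j}$ is a Markov chain. We relabel it $U_1,\dots,U_{c-1}$, and write $K_\ell$ for the kernel from $U_\ell$ to $U_{\ell+1}$ and $S_\ell(v)$ for the contributions.

Each step of this chain leads to node $1$ with probability at least $\gamma=\eta^2$. Indeed, before column $j-1$ the conditioning multiplies a transition probability by a ratio of two conditional probabilities of $\{P_{j-1}=1\}$, both in $[\eta,1]$. The steps into columns $j\pm1$ lead to node $1$ surely, and later steps are unchanged. Consequently,
$$
\|\sigma K_\ell\|_1\le(1-\gamma)\|\sigma\|_1\quad\text{for every complex row vector $\sigma$ with sum zero.} \tag{10}
$$
Define
$$
u(t)=\sum_{\ell,v}\mathbb E\min\{1,t^2S_\ell(v)^2\},\qquad t_0=(\gamma/24)^{2/\alpha}.
$$
Each summand is at most $|t|^\alpha$, so $u(t)\lesssim c|t|^\alpha$.

**Lemma 6.** *For $|t|\le t_0$ we have $|\varphi_Z(t)|\ge e^{-Cu(t)}$.*

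**Proof.** Let $f_\ell(v)=\mathbb Ee^{itS_\ell(v)}-1$ and $\epsilon_\ell=\max_v|f_\ell(v)|$. We have
$$
|f_\ell(v)|^2\le-2\operatorname{Re}f_\ell(v)\le4\,\mathbb E\min\{1,t^2S_\ell(v)^2\}.
$$
Hence $\epsilon_\ell\le\gamma/12$ and $\sum_\ell\epsilon_\ell^2\le4u(t)$.

Let $\pi_\ell$ be the law of $U_\ell$. Starting from $\sigma_1=\pi_1$, define
$$
z_\ell=1+\sum_v\sigma_\ell(v)f_\ell(v),\qquad\tilde\sigma_\ell(v)=\frac{\sigma_\ell(v)(1+f_\ell(v))}{z_\ell},\qquad\sigma_{\ell+1}=\tilde\sigma_\ell K_\ell .
$$
These vectors have sum one. Put $\delta_\ell=\|\sigma_\ell-\pi_\ell\|_1$. If $\delta_\ell\le1$, then $|z_\ell-1|\le2\epsilon_\ell\le1/2$ and $\|\tilde\sigma_\ell-\sigma_\ell\|_1\le12\epsilon_\ell$. By (10),
$$
\delta_{\ell+1}\le(1-\gamma)(\delta_\ell+12\epsilon_\ell)\le1 .
$$
The recursion is therefore well defined, and $\varphi_Z(t)=\prod_\ell z_\ell$.

Iterating the last inequality gives $\delta_\ell\le12\sum_{i<\ell}(1-\gamma)^{\ell-i}\epsilon_i$. By Cauchy–Schwarz, $\sum_\ell\delta_\ell\epsilon_\ell\le(12/\gamma)\sum_\ell\epsilon_\ell^2$. Finally, $\operatorname{Re}z_\ell\ge1-x_\ell$, where
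$$
x_\ell=-\sum_v\pi_\ell(v)\operatorname{Re}f_\ell(v)+\delta_\ell\epsilon_\ell\in[0,1/2].
$$
Since $\sum_\ell x_\ell\lesssim u(t)$ and $1-x\ge e^{-2x}$ on $[0,1/2]$, the claim follows. ∎

**Lemma 7.** *Let $Z^*$ be an independent copy of $Z$. For $|t|\le t_0$,*
$$
\mathbb E\big|e^{it(Z-Z^*)}-1\big|^{2k}\lesssim c|t|^q+c^{2k/\alpha}t^{2k}.
$$

**Proof.** For $q\le2$, the left side is at most $8(1-|\varphi_Z(t)|^2)$. By Lemma 6 this is $\lesssim u(t)\lesssim c|t|^q$.

Let $q>2$, so that $k=\alpha=2$, and let $t\neq0$. Replace every contribution of modulus above $1/|t|$ by zero. The resulting sum $\tilde Z$ differs from $Z$ with probability at most $c|t|^q$.

Given $U$, the variable $\tilde Z-\mathbb E[\tilde Z\mid U]$ is a sum of independent centred terms, with variances at most one and fourth moments at most $16|t|^{q-4}$. Its fourth moment is thus at most $3c^2+16c|t|^{q-4}$.

The variable $\mathbb E[\tilde Z\mid U]$ has the form $\sum_\ell m_\ell(U_\ell)$ with $|m_\ell|\le1$. By (10), its Doob martingale has increments bounded by $2/\gamma$. Azuma's inequality then bounds its fourth central moment by $Cc^2$.

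The left side of the claim is therefore at most $32c|t|^q+t^4\,\mathbb E(\tilde Z-\tilde Z^*)^4\lesssim c|t|^q+c^2t^4$. ∎

### 4.2 The estimator

Let $\mathcal M$ be the set of pairs $(\nu,\nu')$ of laws with $L^p$ norm at most one, and let $(\mu,\mu')\in\mathcal M$ be the laws of $X$ and $X'$. We regard $\theta_k$ as a function on $\mathcal M$. For $k=1$ put
$$
\hat\psi(t)=\frac1N\sum_{l=1}^Ne^{it(Y_l-Y_l')},\qquad\Delta_{\nu,\nu'}=\operatorname{Im}\big(\hat\psi\,\overline{\varphi_\nu}\,\varphi_{\nu'}\big).
$$
For $k=2$ put
$$
\hat\psi(t)=\frac1N\sum_{l=1}^N\cos\big(t(Y_l-Y_{N+l})\big),\qquad\Delta_{\nu,\nu'}=\hat\psi\,|\varphi_{\nu'}|^2-\tilde\psi\,|\varphi_\nu|^2,
$$
where $\tilde\psi$ is defined like $\hat\psi$ from the second sample.

**Definition 1.** Choose tuning parameters $d_*\ge1$ and $T_*\ge\max\{d_*,\,c^{1/\alpha}d_*^{(1-1/\alpha)_+}\}$. Put $a=t_0d_*/T_*$ and $y=1/(t_0d_*)$. Let $\omega$ be the law of
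$$
\xi=a\sin(y\zeta),\qquad\zeta\ \text{standard Cauchy}.
$$
The estimator $\hat\theta_k$ is the smallest value of $\theta_k(\nu,\nu')$ among the minimizers over $\mathcal M$ of $\int|\Delta_{\nu,\nu'}|^{1/4}\,d\omega$.

The set $\mathcal M$ is weakly compact, and $\theta_k$ is continuous on it because $p>k$. The criterion is jointly continuous in $(\nu,\nu')$ and the samples. Hence $\hat\theta_k$ exists and is lower semicontinuous in the samples, and so measurable. Note also that
$$
|\xi|\le\min\{a,|\zeta|/T_*\},\qquad a\le t_0 . \tag{11}
$$

**Theorem 8.** *If $p<\infty$, take $d_*=1$ and set $B=T_*^{-p}$. If $p=\infty$, set $B=T_*^{-11d_*}$. Under Assumption 1,*
$$
\mathbb E|\hat\theta_k-\theta_k|\lesssim\frac{c^{k/\alpha}+c^{1/2}T_*^{\,k-q/2}+T_*^{(k-p/2)_+}}{\sqrt n}+T_*^kB .
$$

**Proof.** Write $[g]=(\int|g|^{1/4}d\omega)^4$, so that $[g_1+g_2]\le8([g_1]+[g_2])$.

*The mean of the residual.* For fixed $(\nu,\nu')$ we have $\mathbb E\Delta_{\nu,\nu'}=|\varphi_Z|^2h_{\nu,\nu'}$, where
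$$
h_{\nu,\nu'}=\begin{cases}\operatorname{Im}\big(\varphi_\mu\overline{\varphi_{\mu'}}\,\overline{\varphi_\nu}\varphi_{\nu'}\big),&k=1,\\[2pt] |\varphi_\mu\varphi_{\nu'}|^2-|\varphi_{\mu'}\varphi_\nu|^2,&k=2.\end{cases}
$$
In both cases $h_{\mu,\mu'}=0$ and
$$
h_{\nu,\nu'}(t)=\pm\big(\theta_k(\mu,\mu')-\theta_k(\nu,\nu')\big)\,t^k+o(t^k).
$$
Moreover, $h_{\nu,\nu'}(t)$ has the form $\mathbb E\sin(tV)$ or $\mathbb E\cos(tV)-\mathbb E\cos(tV')$, with $\|V\|_p,\|V'\|_p\le4$.

Let $H_{\nu,\nu'}$ be its Taylor polynomial of order $D-1$, where $D=\lceil p\rceil$ if $p<\infty$ and $D=\lceil11d_*\rceil$ if $p=\infty$. Then $k<D\lesssim d_*$. On $[-a,a]$ the remainder is $\lesssim a^p$ in the first case, and at most $2(4a)^D/D!\le2(4ea/D)^D\le 2T_*^{-D}$ in the second. Thus
$$
\sup_{|t|\le a}|h_{\nu,\nu'}(t)-H_{\nu,\nu'}(t)|\lesssim B. \tag{12}
$$

*The sampling error.* Let $\mathcal E=|\hat\psi-\mathbb E\hat\psi|$, plus $|\tilde\psi-\mathbb E\tilde\psi|$ if $k=2$. Then $\big|\Delta_{\nu,\nu'}-|\varphi_Z|^2h_{\nu,\nu'}\big|\le\mathcal E$ for all pairs simultaneously.

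The function $x\mapsto|e^{ix}-1|$ is subadditive, and $1-\cos x=|e^{ix}-1|^2/2$. Bounding each variance by the mean square distance from $1$ and using Lemma 7, we obtain, for $|t|\le t_0$,
$$
\mathbb E\,\mathcal E(t)^2\lesssim v(|t|),\qquad v(x)=\frac{cx^q+c^{2k/\alpha}x^{2k}+x^{\min(p,2k)}}{n}.
$$
By (11), $v(|\xi|)\le v(1/T_*)\max\{1,\zeta^4\}$. Since $\mathbb E|\zeta|^{1/2}<\infty$, Minkowski's inequality in $L^4$ gives
$$
\mathbb E\big([\mathcal E]\big)\le\Big(\int\big(\mathbb E\,\mathcal E(t)\big)^{1/4}\,\omega(dt)\Big)^4\lesssim v(1/T_*)^{1/2}. \tag{13}
$$

From now on, $\Delta$, $h$ and $H$ belong to a minimizing pair whose target value is $\hat\theta_k$. Then $[\Delta]\le[\Delta_{\mu,\mu'}]\le[\mathcal E]$. Together with (12), this yields
$$
\big[\,|\varphi_Z|^2H\,\big]\lesssim[\mathcal E]+B. \tag{14}
$$

*Removing the noise factor.* The function $\varphi_Z$ can be very small on part of $[-a,a]$, but we only need its geometric mean under $\omega$.

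Direct integration gives $\mathbb E\min\{1,x^2\zeta^2\}\le4|x|/\pi$. By (11), it follows that $\mathbb E\xi^2\lesssim a/T_*$ and that, for real $s$,
$$
\mathbb E\min\{1,s^2\xi^2\}\lesssim\min\Big\{1,\frac{|s|}{T_*},\frac{s^2a}{T_*}\Big\}\le\frac{|s|^\alpha\,d_*^{(\alpha-1)_+}}{T_*^\alpha}.
$$
The last step interpolates between the first two terms of the minimum if $\alpha\le1$, and between the last two if $\alpha>1$. Averaging over the contributions and summing over the nodes, we get
$$
\int u\,d\omega\lesssim c\,d_*^{(\alpha-1)_+}T_*^{-\alpha}\le1 .
$$
Lemma 6 now gives $\int\log|\varphi_Z|\,d\omega\ge-C$.

By Jensen's inequality and Lemma 17 in Appendix B,
$$
\big[\,|\varphi_Z|^2H\,\big]\gtrsim\exp\int\log|H|\,d\omega\ge|\hat\theta_k-\theta_k|\,e^{-2Dy}\Big(\frac{a(1-e^{-2y})}2\Big)^k .
$$
We have $Dy\lesssim1$, $y\le1/t_0$ and $ay=1/T_*$, so the right side is $\gtrsim|\hat\theta_k-\theta_k|\,T_*^{-k}$. With (13) and (14), the risk is $\lesssim T_*^k\big(v(1/T_*)^{1/2}+B\big)$, which is the claim. ∎

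## 5 Minimax rates

### 5.1 Bounded contributions

**Theorem 9.** *Under Assumption 1 with $p=\infty$, for all $c\ge2$ and $n\ge3$, and with $\alpha$ and $T$ as in (1),*
$$
\mathcal R_k\asymp\min\Big\{1,\ \frac{c^{k/\alpha}+c^{1/2}\,T^{\,k-q/2}}{\sqrt n}\Big\}.
$$

**Proof.** Lemma 3 and Theorem 5 give the lower bound.

For the upper bound, note that the error never exceeds $4$, and apply Theorem 8 with $d_*=d$ and $T_*=T$. It remains to bound $T^kB\le T^{-9d}$. Put $M=c+\log n$. Then $\log n\le d\log M\le d\sqrt M$, so $M\le c+d\sqrt M$ and $\sqrt M\le\sqrt c+d\le T$. Hence $T^{2d}\ge M^d\ge n$, and $T^kB\le1/n$. ∎

**Corollary 10.** *Let Assumption 1 hold with $p=\infty$ and $q<2k$, and write $\lambda_n=\log n/\log\log n$. For fixed $c$ and $n\to\infty$, the risk $\mathcal R_k$ is of exact order $n^{-1/2}\lambda_n^{\,k-q/2}$.*

*If $c=c_n$ satisfies $c^{k/\alpha}=o(\sqrt n)$, then $\mathcal R_k=O(c^{k/\alpha}/\sqrt n)$ holds if and only if the following condition is met.*

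| Moments in the other columns | Condition on the depth |
|---|---|
| $0<q\le1$ | $c=\Omega(\lambda_n^{\,q})$ |
| $1<q\le2$ | $\log c=\Omega(\log n)$ |
| $2<q\le3$ | $c=\Omega(\lambda_n^{(4-q)/(q-2)})$ |
| $3<q<4$ | $c=\Omega(\lambda_n^{\,4-q})$ |

**Proof.** For fixed $c$, both $d$ and $T$ are of order $\lambda_n$.

For the second claim we must decide when $L=c^{1/2-k/\alpha}\,T^{k-q/2}$ is bounded. We have
$$
L=\big(d\,c^{-1/q}+d^{(1-1/q)_+}\big)^{k-q/2}\quad(q\le2),\qquad L^2\asymp\frac{d^{4-q}}c+\Big(\frac{d^{4-q}}{c^{q-2}}\Big)^{1/2}\quad(q>2).
$$
For $1<q\le2$, $L$ is bounded exactly when $d$ is, that is, when $\log c=\Omega(\log n)$.

In the other cases, $L$ is bounded exactly when $d^\beta=O(c)$, where $\beta$ is the exponent in the table. We always have $d=O(\lambda_n)$, and $d$ is of order $\lambda_n$ when $c\le(\log n)^{\beta+1}$. So $d^\beta=O(c)$ is equivalent to $\lambda_n^\beta=O(c)$. ∎

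### 5.2 Contributions with $p$ moments

**Theorem 11.** *Under Assumption 1 with $p<\infty$, for all $c\ge2$ and $n\ge3$,*
$$
\mathcal R_k\asymp\min\Big\{1,\ \frac{c^{k/\alpha}}{\sqrt n}+\Big(\frac cn\Big)^{\frac{p-k}{2p-q}}+n^{-\frac{p-k}{p}}\Big\}.
$$

**Proof.** Lemmas 3 and 4 give the lower bound.

Put $T_1=(n/c)^{1/(2p-q)}$ and $T_2=n^{1/p}$, and apply Theorem 8 with $T_*=\max\{c^{1/\alpha},\min(T_1,T_2)\}$. The term $T_*^kB=T_*^{k-p}$ is at most $T_1^{k-p}+T_2^{k-p}$.

If $T_*=c^{1/\alpha}$, the remaining terms are $\lesssim c^{k/\alpha}/\sqrt n$. Otherwise $T_*\le T_1$ and $T_*\le T_2$. Then both $\sqrt{c/n}\,T_*^{k-q/2}$ and $n^{-1/2}T_*^{k-p/2}$ are at most $T_*^{k-p}$. ∎

**Remark 1.** All lower bounds come from Lemma 2, and the estimator does not use $Q$. Knowing $Q$, knowing the laws of the other entries and routing adaptively therefore improve the minimax risk by at most a constant factor. The estimator is tuned with $p$, $q$ and $\eta$. We make no claim about adaptation to these parameters or about computational cost.

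## 6 Examples

**Example 12 (The standard moment conditions).** For $q=2k$ and $p\ge2k$, the risk is of order $\min\{1,c^{k/2}/\sqrt n\}$. A small accuracy $\varepsilon$ thus takes of order $c/\varepsilon^2$ parts for means and $c^2/\varepsilon^2$ parts for variances.

The reweighted estimator $T^{(n)}_{Q,U}$ of [1] can be far from this. Take standard normal entries and two nodes per column, chosen independently with probabilities $1/3$ and $2/3$. The path weight has second moment $(9/8)^{c-1}$, so each summand of that estimator has variance $c\,(9/8)^{c-1}$. The limiting variance displayed for it in [1, Section 5.1] omits the weights.

**Example 13 (Finite variances only).** Let $k=q=2$. This is the standing moment assumption of [1], under which variance comparisons are shown there to be consistent, without a rate. For bounded compared machines,
$$
\mathcal R_2\asymp\min\big\{1,\ (c\sqrt d+d\sqrt c)/\sqrt n\big\}.
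$$
For $p=4$, the risk is of order $\min\{1,\,c/\sqrt n+(c/n)^{1/3}\}$. The cube-root term dominates up to depth $c=n^{1/4}$.

**Example 14 (Responses without a mean).** Let $k=1$, $q=1/2$ and $p=\infty$. The response need not be integrable, and yet
$$
\mathcal R_1\asymp\min\big\{1,\ (c^2+c^{1/2}d^{3/4})/\sqrt n\big\}.
$$

**Example 15 (One fixed noise law).** The noise in Theorem 5 depends on $n$, but a single law already rules out the root-$n$ rate. Let $c=2$ and $q<2k$. For large $n$ we have $a=1$ in that proof, so $W$ does not depend on $n$.

Choose large sample sizes $n_i$ whose scales satisfy $\tau_i^{k-q/2}\ge8^i$. For each $i$, multiply the jump rate by $16^{-i}$ and $\varepsilon$ by $4^{-i}$. The divergence bound is unchanged, and the resulting jump variables, taken independent, satisfy $\mathbb E|J_i|^q\lesssim16^{-i}$.

Then $Z=W+\sum_iJ_i$ has a finite $q$-th moment. Adding independent noise does not increase the divergence. For this fixed and known $Z$, the minimax risk over laws of $X$ on $[-1,1]$ is therefore $\gtrsim2^i/\sqrt{n_i}$ at sample size $n_i$.

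## A An oscillating signed measure

The construction uses an algebraic form of Jackson's kernel.

**Lemma 16.** *Let $k\in\{1,2\}$, let $m\ge1$ be odd, and let $0<a\le1$ and $\tau=m/a$. Define $w$ as in the proof of Theorem 5. There is a real signed measure $\rho$ on $[-1,1]$ such that:*

1. *its moments of orders $0,\dots,k-1$ vanish and its $k$-th moment is one;*
2. *$\|\rho\|\le16(3\tau)^{4m}$;*
3. *$F(t)=\int e^{itx}\rho(dx)$ satisfies (6) with an absolute constant.*

**Proof.** Let $C_m$ be the Chebyshev polynomial of degree $m$. By its recurrence, the absolute values of its coefficients sum to at most $3^m$. Since $m$ is odd, $C_m(x)=\pm\sin(m\arcsin x)$ for complex $|x|<1$. Put
$$
R(x)=\Big(\frac{C_m(x)}{mx}\Big)^4,\qquad s(t)=4m\sin\frac t{4m},\qquad F(t)=\frac{(is(t))^k}{k!}\,R\Big(\frac{s(t)}{4a}\Big).
$$
The polynomial $R$ is even, has degree $4m-4$ and satisfies $R(0)=1$. The absolute values of its coefficients sum to at most $3^{4m}m^{-4}$.

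Hence $F$ is a real polynomial of degree at most $4m-2$ in $is(t)=2m(e^{it/(4m)}-e^{-it/(4m)})$. It is thus the Fourier transform of a real measure $\rho$ on $[-1,1]$, and
$$
\|\rho\|\le(4m)^k\,3^{4m}m^{-4}\,\tau^{4m-4}\le16(3\tau)^{4m}.
$$
The expansion $F(t)=(it)^k/k!+O(t^{k+1})$ gives the moments.

By Cauchy's estimates, (6) follows once we show, for real $t$ and complex $z$ with $|z-t|\le1/\tau$, that
$$
|F(z)|\lesssim\tau^{-k}(1+\tau|t|)^{-2}\,w(t). \tag{15}
$$
Since $|\operatorname{Im}z|\le1/\tau\le a\le1$ and $\cosh(1/4)<1.1$, we have $|s(z)|\le1.1|z|$ and $|\operatorname{Im}s(z)|\le1.1/\tau$. Write $x=s(z)/(4a)$.

Suppose first that $|t|\le a$. Then $|z|\le2a\le2$, so $|s(z)|\ge|z|/2$, $|x|\le0.55$ and $|\operatorname{Im}x|\le1/m$. On the disc of radius $0.55$, the function $\arcsin$ has a bounded derivative and is real at real points. It follows that $|C_m(x)|\lesssim\min\{1,m|x|\}$. As $m|x|\asymp\tau|z|$, we get
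$$
|F(z)|\lesssim|z|^k(1+\tau|z|)^{-4}.
$$
This implies (15), because $k\le2$ and $1+\tau|z|\asymp1+\tau|t|$.

Suppose now that $|t|>a$. Then $|z|\le2|t|$ and $|x|\le|t|/a$. The coefficient bound gives
$$
|F(z)|\le(4a)^k\,3^{4m}m^{-4}(|t|/a)^{4m-2}\le16\,\tau^{-k}(\tau|t|)^{-2}\,w(t).
$$
Since $\tau|t|\ge1$, this is (15). ∎

## B A Jensen inequality for polynomials

The following is a consequence of the classical Poisson–Jensen formula.

**Lemma 17.** *Let $a,y>0$ and $\xi=a\sin(y\zeta)$, with $\zeta$ standard Cauchy. If $H$ is a polynomial of degree at most $D$ with $H(t)=\vartheta t^k+O(t^{k+1})$ at zero, then*
$$
\exp\mathbb E\log|H(\xi)|\ge|\vartheta|\,e^{-2Dy}\Big(\frac{a(1-e^{-2y})}2\Big)^k .
$$

**Proof.** We may assume $\vartheta\ne0$. Put $r=e^{-y}$ and $V=e^{iy\zeta}$. Since $\mathbb EV^l=r^{|l|}$ for all integers $l$, the law of $V$ is the Poisson kernel at $r$. For $|z|\le1$ this gives
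$$
\mathbb E\log|1-zV|=\log|1-rz|\ge\log\big(r|1-z|\big),
$$
where the inequality holds because $\operatorname{Re}z\le1\le1/r$.

Use $|V-z|=|1-\bar zV|$ for $|z|\le1$, and $|V-z|=|z|\,|1-V/z|$ for $|z|>1$. We obtain
$$
\mathbb E\log|V-z|\ge\log|1-z|-y\qquad\text{for all }z\in\mathbb C .
$$

Let $G(t)=H(t)/t^k$. Then $|G(a\sin x)|=|\Phi(e^{ix})|$ for real $x$, where $\Phi$ is a polynomial of degree at most $2D$ with $|\Phi(1)|=|\vartheta|$. Summing the last inequality over the roots of $\Phi$ gives
$$
\mathbb E\log|G(\xi)|\ge\log|\vartheta|-2Dy .
$$
Finally, $|\xi|=\frac a2|1-V|\,|1+V|$, so $\mathbb E\log|\xi|=\log\big(a(1-r^2)/2\big)$. Adding $k$ times this identity to the previous inequality completes the proof. ∎
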